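# Non-Elementary Lower Bounds for Blurring Mean Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blurring mean shift (BMS) clusters data by repeatedly replacing every point with a kernel-weighted average of the current points. Yamasaki and Tanaka showed that, for common truncated kernels, it typically converges cubically from some step onward. In this paper, we show that this step has no elementary bound in the size of the input. For the biweight, triweight, quadweight, and cosine kernels, we construct $n$ data points in dimension $O(n)$, with $O(\log n)$-bit integer coordinates, on which finding the clusters takes more iterations than a tower of twos of height $\lfloor n/24\rfloor-2$. The delay is produced by the cubic convergence itself. With the Epanechnikov kernel, in contrast, $O(n^4)$ iterations are known to suffice.

## 1 Introduction

The blurring mean shift (BMS) algorithm [1]–[3] is an iterative clustering method. Given data points $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^d$, a bandwidth $h>0$, and a weight function $\phi$, it sets $\mathbf y_{1,i}=\mathbf x_i$ and computes the *blurred data points*

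$$
\mathbf y_{t+1,i}=\frac{\sum_{j=1}^n\phi(\|\mathbf y_{t,i}-\mathbf y_{t,j}\|^2/h^2)\,\mathbf y_{t,j}}{\sum_{j=1}^n\phi(\|\mathbf y_{t,i}-\mathbf y_{t,j}\|^2/h^2)}. \tag{1}
$$

Data points with the same limit form a cluster. The weight function comes from a kernel $K$ through $\nabla K(\mathbf u)\propto-\mathbf u\,\phi(\|\mathbf u\|^2)$.

Yamasaki and Tanaka [4] studied truncated kernels, which can produce several clusters. They obtained finite-time convergence for the Epanechnikov kernel and cubic convergence for the cosine kernel. Under a stability condition on the limit, they also obtained cubic convergence for the biweight, triweight, and quadweight kernels. Cubic convergence triples the number of correct digits at every step, so it may seem nearly as good as finite-time convergence.

These rates apply only after an unspecified step $\tau$. To turn them into running-time guarantees, one needs to bound $\tau$ in terms of the input. A polynomial bound is known for the Epanechnikov kernel [6]. We know of no bound for the other four kernels.

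Our main contribution is to show that no elementary bound exists for any of these four. That is, no fixed number of iterated exponentials of the input length bounds the number of iterations, even if one only asks for accuracy $h/2$. The reason is that a cluster which has contracted cubically for $T$ steps still has a diameter of about $\exp(-3^T)$. We make this remainder the seed of an instability, which needs about $3^T$ steps to grow. Repeating the effect costs a constant number of points each time.

Section 2 gives assumptions and definitions, and Section 3 reviews earlier results. Section 4 states the lower bounds and describes the data sets. Section 5 contains the proofs, and Section 6 concludes.

## 2 Preparation

### 2.1 Basic Assumptions on Kernel

We rescale the data so that $h=1$, unless stated otherwise. Arithmetic is exact, and data points may be repeated.

**Assumption 1** (Truncated kernel). The function $\phi:[0,\infty)\to[0,1]$ is non-increasing, with $\phi(0)=1$, $\phi>0$ on $[0,1)$, and $\phi=0$ on $(1,\infty)$.

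After normalization, this holds for every truncated kernel satisfying [4, Assumption 1]. We treat two kinds of truncation.

**Assumption 2** (Smooth truncation). The function $\phi$ is Lipschitz-continuous on $[0,\infty)$ and is $C^1$ near $0$, with $\phi'(0)<0$.

This implies $\phi(1)=0$. It holds for $\phi(v)=\max\{1-v,0\}^\nu$ with $\nu\ge1$. The values $\nu=1,2,3$ give the biweight, triweight, and quadweight kernels.

**Assumption 3** (Non-smooth truncation). On $[0,1)$, the function $\phi$ agrees with a positive $C^2$ function on $[0,1]$ whose first derivative is negative and whose second derivative is positive.

Any value of $\phi(1)$ consistent with Assumption 1 is allowed here. The cosine kernel has

$$
\phi(v)=\frac{\sin(\pi\sqrt v/2)}{\pi\sqrt v/2}=\int_0^1\cos(\pi s\sqrt v/2)\,ds\qquad(0\le v<1).
$$

It satisfies Assumption 3: for $s\in(0,1]$, the integrand has a negative first derivative and a positive second derivative in $v\in[0,1]$.

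### 2.2 BMS Graph and Clustering Time

Following [4], two blurred data points are *joined* if the weight between them is positive. This defines the *BMS graph* at each step. The graph is *closed* if all its components are complete.

**Proposition 1** (Convergence to separated clusters). *Under Assumption 1, every limit $\bar{\mathbf y}_i=\lim_t\mathbf y_{t,i}$ exists. Any two limits are equal or at distance at least $1$.*

This follows from known arguments for balanced averaging systems [10], [11]; see also [4], [12]. We include a proof for completeness.

**Definition 1** (Clustering time). The *clustering time* is the least $t$ such that $\|\mathbf y_{s,i}-\bar{\mathbf y}_i\|\le h/2$ for all $i$ and all $s\ge t$.

A bound on the clustering time has to take the precision of the data into account. With the biweight kernel, for example, two points at distance $1-\delta$ need order $\log(1/\delta)$ steps to approach each other. We therefore use rational data with a specified common denominator.

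We write $\operatorname{tow}(0,m)=m$ and $\operatorname{tow}(k+1,m)=2^{\operatorname{tow}(k,m)}$.

## 3 Review of Previous Work

### 3.1 Convergence to a Single Point

Cheng [2] showed that, for data of diameter $D$, every step multiplies the diameter by at most $1-\phi(D^2)/4$; see [4, Theorem 1]. For a non-truncated kernel, the clustering time is thus bounded in terms of $D$ alone. Carreira-Perpiñán [3] found cubic convergence for the Gaussian kernel applied to a Gaussian population.

### 3.2 Convergence to Multiple Points

Theorems 8 and 9 of [4] give cubic convergence for smoothly and non-smoothly truncated kernels, respectively. The former assumes that the BMS graph of the limit is unchanged by small perturbations. Both involve a step $\tau$ after which the graph is constant.

A closed graph need not be final. The points $(\pm2/5,0)$ and $(0,19/20)$ have a closed graph with two components, yet symmetry and Proposition 1 force a single limit. Thus [4, Theorem 2], which assigns distinct limits to the components of a closed graph, needs a further hypothesis when $d\ge2$. Our constructions exploit such late contacts, and our proofs use no result of [4].

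### 3.3 Iteration Counts

The Epanechnikov kernel has $\phi=1$ on $[0,1]$, and (1) is then the Hegselmann–Krause model [5]. Martinsson [6] proved that it stops within $O(n^4)$ steps in every dimension. On the line it stops within $O(n^3)$ steps [7]. Ye and Goel [9] recently proved a matching lower bound, improving the quadratic bound of [8].

Chains of gadgets, each slower than the preceding one, give exponential lower bounds for $k$-means [13] and for gradient descent near saddle points [14]. We borrow this general plan. In those constructions a gadget multiplies the elapsed time by a constant, whereas each of ours exponentiates it.

## 4 Lower Bounds

Both data sets below lie in $\mathbb R^{3k+1}$, whose coordinate vectors we call $\mathbf e_1,\dots,\mathbf e_{k+1}$ and $\mathbf f_j,\mathbf f'_j$ for $1\le j\le k$. Each has $k$ *stages* of constant size. All remaining points are placed at the origin.

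### 4.1 Lower Bound for Smoothly Truncated Kernels

**Theorem 1** (Lower bound for, e.g., biweight kernel). *Suppose that Assumptions 1 and 2 hold. There is $n_0$, depending only on $\phi$, with the following property. For all integers $n\ge n_0$, $2\le k\le n/24$, and $m\ge1$, there are $n$ data points in $\mathbb R^{3k+1}$ such that:*

- *(a1) their norms are at most $3/2$, and their coordinates are multiples of $1/(2n^{18m})$ in $[-1,1]$;*
- *(a2) all blurred data points converge to the origin;*
- *(a3) at every step $t\le\operatorname{tow}(k-2,m)$, some blurred data point has norm greater than $1$.*

Let $\epsilon=n^{-6m}$. Let $\gamma$ be the least multiple of $n^{-2}$ that is at least $1/\sqrt2+n^{-2}$. Stage $j$ consists of the following 22 points, with all signs chosen independently.

| Set | Points | Initial values |
|---|---|---|
| probe $\mathcal P_j$ | $\pm p_j\mathbf e_j$ | $p_j=\epsilon^3$ |
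| satellite $\mathcal Q_j$ | $\pm q_j\mathbf e_j\pm b_j\mathbf f_j$ | $(q_j,b_j)=(1,\epsilon)$ |
| carrier $\mathcal C_j$ | $\pm w_j\mathbf e_j\pm v_j\mathbf f_j\pm r_j\mathbf f'_j\pm z_j\mathbf e_{j+1}$ | $(w_j,v_j,r_j,z_j)=(\frac12,\gamma,\frac12,\epsilon)$ |

The one exception is $q_1=1/2$, which starts the process.

Informally, each half of a satellite is a pair centered at distance exactly $1$ from the origin. Only its sideways spread $b_j$ keeps it out of reach of the probe, and both $b_j$ and $p_j$ decay cubically. When the preceding carrier arrives at the origin, it slows the decay of $p_j$, so the probe eventually touches the satellite.

If that carrier started moving at step $T$, the resulting pull needs at least about $3^T$ steps to become visible. The satellite then falls to the origin and dislodges its own carrier on the way.

### 4.2 Lower Bound for Non-Smoothly Truncated Kernels

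**Theorem 2** (Lower bound for, e.g., cosine kernel). *The conclusion of Theorem 1 also holds under Assumptions 1 and 3. In addition:*

- *(a4) for at least $\operatorname{tow}(k-2,m)$ consecutive steps, the BMS graph is one fixed closed graph with three components.*

Here every contact has an immediate large effect, so the delay needs a different source. Let $\epsilon=n^{-18m}$. Stage $j$ consists of the following 12 points, where $\sigma,\sigma'\in\{-1,1\}$.

| Set | Points | Initial values |
|---|---|---|
| probe $\mathcal P_j$ | $p_j(\sigma\mathbf f_j+\sigma'\mathbf f'_j)+\sigma\sigma'u_j\mathbf e_{j+1}$ | $(p_j,u_j)=(1/n,0)$ |
| satellite $\mathcal Q_j$ | $\pm q_j\mathbf e_j+b_j(\sigma\mathbf f_j+\sigma'\mathbf f'_j)+\sigma\sigma'z_j\mathbf e_{j+1}$ | $(q_j,b_j,z_j)=(1,\epsilon,\epsilon)$ |

Again $q_1=1/2$ is the one exception.

The probe is now a flat square inside the central cluster, and it is unstable under bending. The ratio $u_j/p_j^2$ is multiplied by a factor of order $n$ at each step. Once this ratio exceeds a constant, a corner of the square touches the next satellite. The ratio is exactly zero until $\mathcal Q_j$ falls in. If that happens at step $T$, the initial bend is only about $\exp(-3^T)$.

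### 4.3 Consequences

Taking $m=1$ and $k=\lfloor n/24\rfloor$, and clearing denominators, gives the following.

**Corollary 1** (No elementary bound). *Consider the biweight, triweight, quadweight, or cosine kernel with bandwidth $h=2n^{18}$. For every large $n$, there are $n$ points in dimension at most $n/8+1$, with integer coordinates in $[-h,h]$, whose clustering time exceeds $\operatorname{tow}(\lfloor n/24\rfloor-2,1)$.*

One can instead fix $n$ and $k$ and let $m$ grow. In the fixed dimension $3k+1$, the clustering time is then at least $(k-2)$-fold exponential in the number of input bits.

The limit in our examples is a single cluster. Its graph is complete and stable under perturbation, which is the most favorable case of [4, Theorems 8 and 9]. Nevertheless, by (a3), the step $\tau$ in those theorems exceeds $\operatorname{tow}(k-2,m)$.

## 5 Proof of Theoretical Results

### 5.1 Proof of Proposition 1

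We use the monotone sums of [10], [11]. Let $A_t$ be the stochastic matrix of the update (1). It satisfies $(A_t)_{ii}\ge1/n$ and $(A_t)_{ij}\ge(A_t)_{ji}/n$.

Fix a coordinate and sort its values as $\zeta_{t,1}\le\dots\le\zeta_{t,n}$. For $l<n$, let $I_{t,l}$ be the set of indices of the first $l$ points in this order, and put

$$
U_{t,l}=\sum_{i\in I_{t+1,l},\ j\notin I_{t,l}}(A_t)_{ij},\qquad
V_{t,l}=\sum_{i\notin I_{t+1,l},\ j\in I_{t,l}}(A_t)_{ij}.
$$

If $I_{t+1,l}=I_{t,l}$, then $U_{t,l}\ge V_{t,l}/n$. Otherwise $U_{t,l}$ contains a diagonal entry, so $U_{t,l}\ge1/n$. In both cases $U_{t,l}\ge V_{t,l}/n^2$.

Let $F_{t,r}=\sum_{i\le r}n^{-2i}\zeta_{t,i}$, and expand $F_{t+1,r}-F_{t,r}$ in the gaps $\zeta_{t,l+1}-\zeta_{t,l}$. The coefficient of the $l$th gap is:

- at least $n^{-2l}U_{t,l}-n^{-2l-2}V_{t,l}\ge0$ if $l<r$;
- at least $n^{-2r}U_{t,r}$ if $l=r$;
- non-negative if $l>r$.

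Thus each $F_{t,r}$ is bounded and non-decreasing, and so each $\zeta_{t,r}$ converges.

If the $r$th gap has a positive limit, then $U_{t,r}\to0$. Hence $I_{t,r}$ is eventually constant, and the weights between it and its complement tend to zero. It follows that every point converges, and that the weight between two points with different limits tends to zero. By Assumption 1, such limits are at distance at least $1$. ∎

### 5.2 Preliminaries for Theorems 1 and 2

A superscript $+$ denotes the value at the next step. The constants in $\lesssim$, $\gtrsim$, $\asymp$, and $O(\cdot)$ depend only on $\phi$. We take $n$ large relative to these constants. The following facts are used repeatedly.

- (b1) The maximum of a convex function over the blurred data points is non-increasing. In particular, all coordinates stay in $[-1,1]$.
- (b2) Call an orthogonal map that permutes the data a *symmetry*. It permutes the blurred data points in the same way at every step. A point that it fixes initially remains fixed by it.
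- (b3) Under Assumption 1 and either Assumption 2 or 3, $1-\phi(v)\asymp v$ on $[0,4]$.
- (b4) If a positive sequence satisfies $\xi_{t+1}\ge\kappa\xi_t^3$, then $\kappa\xi_t^2\ge(\kappa\xi_1^2)^{3^{t-1}}$. The same holds with both inequalities reversed.

**Lemma 1** (Reflection formula). *Let $\mathbf e$ be a coordinate vector, and write $y_e=\mathbf e^\top\mathbf y$. Let $\mathbf y$ be a blurred data point with $y_e>0$, and let $W$ be its denominator in (1). Suppose that a diagonal symmetry $R$ satisfies $R\mathbf e=-\mathbf e$ and $R\mathbf y=\mathbf y-2y_e\mathbf e$. Then*

$$
y_e^+=\frac1W\sum_{\mathbf y':\,y'_e>0}y'_e\Big\{\phi(\|\mathbf y-\mathbf y'\|^2)-\phi(\|\mathbf y-\mathbf y'\|^2+4y_ey'_e)\Big\}, \tag{2}
$$

*where the sum runs over blurred data points and all terms are non-negative. In particular $y_e^+\gtrsim y_e^3/n$, and $y_e^+\ge y_e/n$ if $y_e>1/2$.*

*Proof.* Pair $\mathbf y'$ with $R\mathbf y'$ in (1), and use

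$$
\|\mathbf y-R\mathbf y'\|^2=\|R\mathbf y-\mathbf y'\|^2=\|\mathbf y-\mathbf y'\|^2+4y_ey'_e.
$$

For the last two claims, keep only the term $\mathbf y'=\mathbf y$ and use $W\le n$. ∎

In each construction we will find finite steps $T_1,\dots,T_k$ with

$$
T_1=1,\qquad T_{j+1}>T_j+m3^{T_j-1}. \tag{3}
$$

These satisfy $T_2>m$ and $T_{j+1}>2^{T_j}$. Hence $T_j>\operatorname{tow}(j-2,m)$ for $j\ge2$.

### 5.3 Proof of Theorem 1

We use the data of Section 4.1, which satisfy (a1). Every coordinate reflection is a symmetry. By (b2) and Lemma 1, the points at the origin stay there, and each stage keeps its tabulated form with positive parameters. Note that

$$
(1+n^{-2}/2)^2\le\gamma^2+\tfrac12\le1+3n^{-2}. \tag{4}
$$

Two points of $\mathcal Q_j$ are *twins* if they differ only in the sign along $\mathbf f_j$. Two points of $\mathcal C_j$ are twins if they differ only in the sign along $\mathbf e_{j+1}$. Such a set is *at rest* at a step if its points are joined only to their twins.

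If the set has been at rest at all steps before $t$, its small parameter $b_j$ or $z_j$ equals $a_t$ and its other parameters are unchanged. Here

$$
a_1=\epsilon,\qquad a_{t+1}=a_t\frac{1-\phi(4a_t^2)}{1+\phi(4a_t^2)}\asymp a_t^3,\qquad\text{so}\quad a_t\le n^{-5m3^{t-1}}. \tag{5}
$$

Let $T_j\le\infty$ be the first step at which $\mathcal C_j$ is not at rest. Initially $\mathcal Q_1$ and $\mathcal C_1$ are at squared distance about $3/4$, so $T_1=1$.

**Lemma 2** (Delay). *If $j\ge2$ and $T=T_{j-1}$ is finite, then $T_j>T+m3^{T-1}$.*

*Proof.* Let $D_t=\max\{1-q_j,b_j,p_j,z_{j-1}\}$ at step $t$. We first show that

$$
t\le T_j\ \text{ and }\ D_t\le n^{-3}\quad\Longrightarrow\quad t<T_j\ \text{ and }\ D_{t+1}\le n^2D_t. \tag{6}
$$

Project onto the span of $\mathbf e_j,\mathbf f_j,\mathbf f'_j$. The twin pairs of $\mathcal C_j$ project to $(\pm\frac12,\pm\gamma,\pm\frac12)$, so different pairs are at distance at least $1$. Every other point projects to within $2D_t$ of $\mathbf 0$ or $\pm\mathbf e_j$. By (4), $\mathcal C_j$ is at rest.

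A point of $\mathcal Q_j$ and a point outside $\mathcal Q_j\cup\mathcal C_j$ differ by at least $1-2D_t$ along $\mathbf e_j$. Their weight is $O(D_t)$ by Assumption 2. The two halves of $\mathcal Q_j$ are not joined. Hence $1-q_j^+$, $p_j^+$, and $z_{j-1}^+$ are all $O(nD_t)$. Also $b_j^+\le b_j$, because $\mathcal C_j$ is at rest. This proves (6).

Next we show by induction that, for $t\le T$,

$$
t\le T_j,\qquad q_j=1,\qquad b_j=z_{j-1}=a_t,\qquad p_j\le\epsilon a_t^2. \tag{7}
$$

This holds at $t=1$. Suppose that it holds at some $t<T$. Then $\mathcal C_{j-1}$ is at rest by the definition of $T$, and $\mathcal C_j$ is at rest by (6).

The satellite $\mathcal Q_j$ is not joined to $\mathcal P_j$, since $(1-p_j)^2+a_t^2>1$. It is also not joined to any point with zero $\mathbf e_j$-coordinate. So $\mathcal Q_j$ is at rest as well. Only one term of (2) then remains for $p_j$, which gives

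$$
p_j^+\lesssim p_j^3\le\epsilon^3a_t^6\lesssim\epsilon^3a_{t+1}^2.
$$

For large $n$ this yields (7) at step $t+1$.

Thus $D_T=a_T$. By (5) and repeated use of (6),

$$
D_{T+s}\le n^{2s-5m3^{T-1}}\le n^{-3}\quad\text{and}\quad T+s<T_j\qquad(0\le s\le m3^{T-1}).\qquad∎
$$

It remains to show that the process never stalls. We first restrict the possible limits.

**Lemma 3** (Possible limits). *Suppose that a blurred data point has a non-zero limit in the span of $\mathbf e_j,\mathbf f_j,\mathbf e_{j+1}$. Then it belongs to a satellite $\mathcal Q_i$, $i\ge2$, that is at rest at every step.*

*Proof.* Let $\lambda_1,\lambda_2,\lambda_3$ be the absolute values of the coordinates of the limit along $\mathbf e_j,\mathbf f_j,\mathbf e_{j+1}$. The origin and all reflections of this limit are limits too. By Proposition 1, its norm is at least $1$, and each $\lambda_l$ is either $0$ or at least $1/2$. Checking the initial data and applying (b1) gives

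$$
\lambda_1,\lambda_3\le1,\qquad\lambda_2\le0.71,\qquad\lambda_1+\lambda_2/2+\lambda_3\le1.01.
$$

If $\lambda_2\in[0.5,0.71]$, the squared norm is at most $(1.01-\lambda_2/2)^2+\lambda_2^2<0.94$. So $\lambda_2=0$. If both $\lambda_1$ and $\lambda_3$ are non-zero, both are at most $0.51$, and the norm is again too small. The limit is therefore $\pm\mathbf e_i$ for some $i$. By symmetry we may take it to be $\mathbf e_i$.

By (b1), the largest $\mathbf e_i$-coordinate equals $1$ at every step. If a point has $\mathbf e_i$-coordinate below $1$, then it and every point joined to it have $\mathbf e_i$-coordinate below $1$ at all later steps. Initially the value $1$ occurs only in $\mathcal Q_i$, and only for $2\le i\le k$. Hence $\mathcal Q_i$ is always at rest, and it converges to $\pm\mathbf e_i$. Any point outside $\mathcal Q_i$ with limit $\mathbf e_i$ would eventually be joined to it, which is impossible. ∎

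In particular, all probes and $\mathcal Q_1$ converge to the origin.

**Lemma 4** (Progress). *The following implications hold.*

- *(c1) If $T_j<\infty$, then $\mathcal C_j$ converges to the origin.*
- *(c2) If $j\ge2$ and $\mathcal C_{j-1}$ converges to the origin, then so does $\mathcal Q_j$.*
- *(c3) If $j\ge2$ and $\mathcal Q_j$ converges to the origin, then $T_j<\infty$.*

*Proof.* (c1) At step $T_j$, different twin pairs of $\mathcal C_j$ are still at distance at least $1$. So $\mathcal C_j$ is joined to an outside point, whose $\mathbf f'_j$-coordinate is zero. This gives $r_j^+<1/2$. By (b1) and Proposition 1, $r_j\to0$. Lemma 3 now applies.

(c2) Suppose not. By Lemma 3, $\mathcal Q_j$ is always at rest. Then $(1-p_j)^2+a_t^2\ge1$ at every step, so

$$
p_j\le a_t^2\le n^{-10m3^{t-1}}. \tag{8}
$$

Both $\mathcal P_j$ and $\mathcal C_{j-1}$ converge to the origin, and $\phi'\le\phi'(0)/2$ near $0$. Lemma 1 therefore gives $\kappa\asymp1/n$ and a step $t_0$ such that

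$$
z_{j-1}^+\ge\kappa z_{j-1}^3\quad(t\ge1),\qquad p_j^+\ge\kappa z_{j-1}^2\,p_j\quad(t\ge t_0).
$$

The second inequality keeps one term of (2) with $\mathbf y'\in\mathcal C_{j-1}$.

By (b4), $\kappa z_{j-1}^2\ge n^{-14m3^{t-1}}$ at step $t$. We multiply these factors and use $\sum_{s<t}3^{s-1}\le3^{t-1}/2$. For $t\ge t_0$, this gives

$$
p_j(t)\ge p_j(t_0)\,n^{-7m3^{t-1}}.
$$

Since $p_j(t_0)>0$, this contradicts (8) for large $t$.

(c3) Suppose that $T_j=\infty$. Then $b_j\le\epsilon$ at every step. At the first step with $q_j\le1/2$, Lemma 1 gives $q_j\ge1/(2n)$. The squared distance between $\mathcal Q_j$ and $\mathcal C_j$ at that step is

$$
(\tfrac12-q_j)^2+(\gamma-b_j)^2+\tfrac14+a_t^2\le1+3n^{-2}+\epsilon^2-\frac1{4n}<1,
$$

by (4). This contradicts $T_j=\infty$. ∎

Starting from $T_1=1$, Lemma 4 shows that every $T_j$ is finite and that (a2) holds. Lemma 2 gives (3). By (4), the points of $\mathcal C_k$ have norm greater than $1$ up to step $T_k$. This proves (a3) and Theorem 1. ∎

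### 5.4 Proof of Theorem 2

We now use the data of Section 4.2, which satisfy (a1). The following maps are symmetries:

- changing the sign of $\mathbf e_1$;
- changing the signs of $\mathbf f_j$ and $\mathbf f'_j$ together;
- changing the signs of $\mathbf f_j$ and $\mathbf e_{j+1}$ together;
- exchanging $\mathbf f_j$ and $\mathbf f'_j$.

By (b2), the points at the origin stay there and each stage keeps its tabulated form. Lemma 1 applies to $q_j$ through the third symmetry with index $j-1$, or through the first if $j=1$. So $q_j^+\gtrsim q_j^3/n$.

**Central points.** Let $\alpha>0$ be the infimum of the positive values of $\phi$. At least $n/2$ points are at the origin, so a point joined to the origin has denominator $\asymp n$. Each point has at most four non-zero coordinates, and each coordinate is non-zero on at most 20 points. Hence a point joined to the origin has norm $O(1/n)$ at all later steps. In particular, the probes always have norm $O(1/n)$.

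**Widths and heights.** Stage $j$ consists of three quadruples: the probe and the two halves of the satellite. We call $p_j,b_j$ their *widths* and $u_j,z_j$ their *heights*.

Take the point with $\sigma=\sigma'=1$ in a quadruple of width $v$ and height $w$. Its squared distances to a quadruple of the same stage, of width $\tilde v$ and height $\tilde w$, are

$$
\Delta-2(\sigma+\sigma')A-2\sigma\sigma'H,\qquad A=v\tilde v,\quad H=w\tilde w,
$$

where $\Delta$ does not depend on the signs. That quadruple contributes to the numerators of $v^+$ and $w^+$, respectively,

$$
\tilde v\,\{\phi(\Delta-4A-2H)-\phi(\Delta+4A-2H)\}, \tag{9}
$$

$$
\tilde w\,\{\phi(\Delta-4A-2H)+\phi(\Delta+4A-2H)-2\phi(\Delta+2H)\}. \tag{10}
$$

By (9) and monotonicity of $\phi$, widths stay non-negative.

Suppose that all four distances are below $1$. Then Assumption 3 shows that (9) is $\asymp v\tilde v^2$. If also $w,\tilde w\ge0$, then (10) is $\asymp(v^2\tilde v^2+w\tilde w)\tilde w$. Indeed, the expression in braces in (10) is a second difference centered at $\Delta-2H$, plus $2\{\phi(\Delta-2H)-\phi(\Delta+2H)\}$.

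The probe's contribution to itself gives $p_j^+\gtrsim p_j^3/n$. By (b4), at every step,

$$
p_j\ge n^{-2\cdot3^{t-1}}. \tag{11}
$$

**Dormant stages.** Each half of a satellite starts as a regular tetrahedron. If it is joined to nothing else, its width and height both follow the sequence

$$
a_1=\epsilon,\qquad a_{t+1}=a_t\frac{1-\phi(8a_t^2)}{1+3\phi(8a_t^2)},\qquad\text{so}\quad0<a_t\le n^{-17m3^{t-1}}. \tag{12}
$$

Call stage $i$ *dormant* at step $t$ if $(q_i,b_i,z_i,u_i)=(1,a_t,a_t,0)$.

**Lemma 5** (Isolation). *Suppose that all stages after stage $j$ are dormant. Then every edge leaving a tetrahedron of $\mathcal Q_{j+1},\dots,\mathcal Q_k$ joins $\mathcal Q_{j+1}$ to stage $j$. Moreover, $u_i^+=0$ for all $i>j$.*

*Proof.* Let $\mathbf y\in\mathcal Q_i$ with $i>j$. The other half of $\mathcal Q_i$ is at distance at least $2$. Consider a point outside $\mathcal Q_i$ with zero $\mathbf e_i$-coordinate. It also differs from $\mathbf y$ along $\mathbf e_{i+1}$ if it is in $\mathcal P_i$, and along $\mathbf f_i$ otherwise. Its distance from $\mathbf y$ therefore exceeds $1$.

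This leaves only stage $i-1$. If $i-1>j$, then $\mathcal P_{i-1}$ has zero $\mathbf e_i$-coordinate and is already covered. The same argument applied to $\mathcal Q_{i-1}$ shows that it is not joined to $\mathcal Q_i$.

Finally, for $i>j$, only $\mathcal Q_i$ and $\mathcal Q_{i+1}$ have non-zero $\mathbf e_{i+1}$-coordinates, and $\mathcal P_i$ is joined to neither. ∎

Let $T_j$ be the first step at which $q_j<1$. We prove by induction that $T_j$ is finite and that, at step $T_j$:

- (d1) all points outside $\mathcal Q_j,\dots,\mathcal Q_k$ have norm $O(1/n)$;
- (d2) $c\le q_j\le1-c$, $0<b_j=z_j\le a_{T_j}$, and $u_j=0$, where $c=\alpha/20$;
- (d3) all stages after stage $j$ have been dormant up to and including this step.

These hold at $T_1=1$.

Suppose that they hold at $T=T_j$ with $j<k$. Let $t_*\le\infty$ be the first step from $T$ onward at which stage $j$ is joined to $\mathcal Q_{j+1}$. By Lemma 5, later stages remain dormant up to step $t_*$. For $T\le t<t_*$, only stage $j$ contributes to the numerators of its own widths and heights. We drop the index $j$ from its parameters.

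**The first update.** We have $t_*>T$, because at step $T$ the probe has height $0$, while the satellite has $q\ge c$ and $z\le\epsilon$.

At step $T$, each point of $\mathcal Q_j$ is at distance below $1$ from the origin, from the probe, and from its own tetrahedron. The opposite tetrahedron may be only partly in range. Since $b=z$, both of its contributions (9) and (10) equal

$$
b\{\phi(\Delta-6b^2)-\phi(\Delta+2b^2)\}\in[0,b].
$$

All contributions are thus non-negative, and the satellite contributes positively to $u^+$. So $p,b,u,z$ are positive at step $T+1$. At that step $u,z\le a_T$ by averaging. Also $b\le a_T$, since the update gives $b^+\lesssim b/n$.

From step $T+1$ on, all points of stage $j$ have norm $O(1/n)$. For $T+1\le t<t_*$, (9) and (10) therefore give

$$
\begin{aligned}
p^+&\asymp\frac{p(p^2+b^2)}n,&\qquad u^+&\asymp\frac{p^2(p^2u+b^2z)+u(u^2+z^2)}n,\\
b^+&\asymp\frac{b(p^2+b^2)}n,& z^+&\asymp\frac{b^2(p^2u+b^2z)+z(u^2+z^2)}n.
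\end{aligned} \tag{13}
$$

The estimate for $p^+$ holds at step $T$ as well.

**The next contact is late.** Put $\rho=\max\{b/p,\ u/p^2,\ z/p^2\}$. By (11) and (12), at steps $T$ and $T+1$,

$$
\rho\le a_T\,n^{12\cdot3^{T-1}}\le n^{-5m3^{T-1}}.
$$

While $\rho\le1$, (13) gives $p^+\asymp p^3/n$ and $\rho^+\lesssim n\rho$. Hence $\rho^+\le n^2\rho$. Since $q^+\gtrsim q^3/n$, we also have $(p/q)^+\lesssim(p/q)^3$. At step $T$ the ratio $p/q$ is $O(1/n)$, so $p\le q$ persists.

If $\rho\le1/4$ and $p\le q$, every point of stage $j$ has squared distance at least

$$
(1-\rho p^2)^2+p^2>1
$$

from $\mathcal Q_{j+1}$. Induction on $s$ now gives $\rho\le n^{2s-5m3^{T-1}}\le n^{-3}$ at step $T+s$, with no contact, for all $0\le s\le m3^{T-1}$. Thus

$$
t_*>T+m3^{T-1}. \tag{14}
$$

**The next contact occurs.** Suppose that $t_*=\infty$. Put $\theta=\min\{u/p^2,\ z/b^2\}$, which is positive at step $T+1$. We have

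$$
p^2u+b^2z\ge\theta(p^4+b^4)\ge\tfrac12\theta(p^2+b^2)^2.
$$

So (13) gives $\theta^+\gtrsim n\theta$, and eventually $\theta>5$. By (11) and (12), $a_t\le p$. The squared distance from $\mathcal P_j$ to $\mathcal Q_{j+1}$ is then

$$
(1-u)^2+2p^2+3a_t^2\le1-u+5p^2<1,
$$

which is a contradiction.

**Completion of the induction.** By symmetry, at step $t_*$ every point of $\mathcal Q_{j+1}$ is joined to stage $j$. Its own tetrahedron has total weight $W_0\in[1,4]$. Its neighbors in stage $j$ have total weight $W_1\in[\alpha,12]$ and norm $O(1/n)$. They have zero coordinates along $\mathbf f_{j+1},\mathbf f'_{j+1},\mathbf e_{j+2}$. Therefore

$$
q_{j+1}^+=\frac{W_0+O(1/n)}{W_0+W_1}\in[c,1-c],
$$

$$
b_{j+1}^+=z_{j+1}^+=\frac{a_{t_*}\{1-\phi(8a_{t_*}^2)\}}{W_0+W_1}\in(0,a_{t_*+1}].
$$

Together with Lemma 5, this proves (d1)–(d3) at $T_{j+1}=t_*+1$. Inequality (14) gives (3).

After step $T_k$, all points have norm $O(1/n)$, so Proposition 1 gives (a2). Before step $T_k$, the points of $\mathcal Q_k$ have norm greater than $1$, which gives (a3).

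For $T_{k-1}+1\le t\le T_k-2$, the components of the BMS graph are the two tetrahedra of $\mathcal Q_k$ and the set of all other points. All three are complete. By (14), this lasts at least $m3^{T_{k-1}-1}\ge\operatorname{tow}(k-2,m)$ steps, which proves (a4). ∎

## 6 Conclusion

We showed that the cubic convergence of the BMS algorithm cannot be strengthened to an elementary bound on its number of iterations, for either smooth or non-smooth truncation. Finite-time convergence and cubic convergence therefore lead to very different worst cases, as Table 1 summarizes.

**Table 1.** Worst-case clustering time for $n$ points of diameter at most $3h$, with $O(\log n)$-bit coordinates, in unrestricted dimension.

| Kernel | Clustering time | Reference |
|---|---|---|
| Gaussian, logistic, Cauchy | $O(1)$ | [2] |
| Epanechnikov | $O(n^4)$ | [6] |
| Biweight, triweight, quadweight | $>\operatorname{tow}(\lfloor n/24\rfloor-2,1)$ | Theorem 1 |
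| Cosine | $>\operatorname{tow}(\lfloor n/24\rfloor-2,1)$ | Theorem 2 |

The examples rely on exact symmetry and exact arithmetic, so they say nothing about random data or floating-point implementations. They also do not cover the weight $\phi(v)=\sqrt{\max\{1-v,0\}}$ considered in [4]. We leave open whether a non-elementary lower bound holds in one fixed dimension, and whether the clustering time on rational data has any computable upper bound.
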